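\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\mle}{\widetilde{\theta}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Critical dimensions for approximate sufficiency\\ and the description length of the posterior}
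\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits of an i.i.d.\ sample of size $n$ must be kept to reproduce the posterior of a $p$-dimensional parameter in total variation, by any method. We consider $\log n\ll p\ll n$, smooth priors, and identifiable families on a ball whose log-density has sufficiently many derivatives with exponential moments. For a correctly specified model and $k\ge2$, in the range $n^{(k-1)/k}\ll p\ll n^{k/(k+1)}$, the worst-case answer is
\[
(1+o(1))\,\frac{p^{k}}{2\,k!}\,\log_2\frac{p^{k}}{n^{k-1}} .
\]
With a fixed fraction fewer bits, the error tends to one in the worst case. Arbitrary misspecification multiplies this length by $p/(k+1)$. For $p^2\ll n$ the answer is asymptotically $\frac p2\log_2 n$ in a correct model and $\frac{p^2}{4}\log_2p$ under misspecification. These results follow from a finite sample theorem, valid for each family in the class, which reduces the metric entropy of the posterior to that of one derivative tensor of the log-likelihood. For a correct model with $p^3\ll n^2$ and a further moment condition on the Hessian, we also show that the maximum likelihood estimator, kept to finite precision, determines the posterior if and only if the total statistical curvature is $o(n)$.
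\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F15. Secondary 62B05, 62B10.

\noindent\emph{Keywords:} posterior, sufficiency, critical dimension, misspecification, metric entropy.

\section{Introduction}

In a regular parametric model a large sample can be reduced to very little. Fisher \cite{Fi1925} argued that the maximum likelihood estimator (MLE) is asymptotically sufficient, and Le Cam's theory \cite{LC1986} made this precise. The Bernstein--von Mises (BvM) theorem is the Bayesian form of the statement: the posterior is close to a normal law whose only random ingredient is the MLE. Thus $p$ numbers can stand in for the data.

Spokoiny \cite{Sp2013}, building on \cite{Sp2012}, studied the BvM theorem for a finite sample, a possibly misspecified model and a growing dimension $p$, and asked for the \emph{critical dimension}. For smooth i.i.d.\ families he obtained the Fisher expansion when $p^2/n$ is small, and the Wilks and BvM theorems when $p^3/n$ is small. He also examined the summaries from which the posterior can be rebuilt. An efficient estimator is enough in a correct model, where the information matrix is a known function of the parameter. In general he supplements it with the posterior covariance. Later work lowered the requirement to ``$p^2/n$ small'' for the Laplace approximation, and for the BvM theorem in generalized linear models \cite{KGB2025,Ka2023,Ka2025}. Higher order approximations reach larger dimensions \cite{KK2026}.

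Each of these results concerns a particular approximation. When it fails, another one with equally few parameters might still succeed. This paper considers all approximations at once: \emph{how much of the sample does the posterior depend on?} We work under the moment, identifiability and prior conditions of Section~\ref{Scond}, and obtain the following answers.

\begin{itemize}
\item In a correct model, the MLE and the derivatives of the log-likelihood of orders $2,\dots,k$ at the MLE determine the posterior when $p^{k+1}/n^k$ is small. Under misspecification one more derivative is enough (Theorem~\ref{Tbvm}).
\item Conversely, the posterior determines the last of these tensors. Locally in the parameter, and up to a term of order $p^{k-1}\log n$, the posterior and the $k$th derivative have the same metric entropy at comparable scales (Theorem~\ref{Tent}). This holds for each family in the class, and it is the main step.
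\item The worst-case number of bits needed for the posterior is found with its exact constant, for every level of misspecification, away from the critical dimensions (Theorem~\ref{Tlen}). In a correct model its order changes at each of $n^{1/2},n^{2/3},n^{3/4},\dots$
\item For $p^3=o(n^2)$, a correct model and a stronger moment condition on the Hessian, the MLE kept to finite precision determines the posterior exactly when the total curvature is $o(n)$ (Theorem~\ref{Tcurv}). The same critical dimensions govern the approximate Fisher--Neyman factorization, which involves no prior (Theorem~\ref{Tfact}).
\end{itemize}

We now describe the set-up. The sample $\Y=(Y_1,\dots,Y_n)$ is i.i.d.\ from a law $P$. The model $(P_\theta)$ is indexed by $\Theta=\{\theta\in\R^p:|\theta|<2\}$ and has positive densities $e^{\ell(y,\theta)}$. It need not contain $P$. Put
\[
L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta),\qquad F_P(\theta)=\E_P\{\ell(Y_1,\theta)-\ell(Y_1,0)\},\qquad \zeta=L-nF_P ,
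\]
and write $F_a$ for $F_{P_a}$. The MLE $\mle$ maximizes $L$, and the target $\ts$ maximizes $F_P$. For a prior density $\pi$, the (quasi) posterior is $\Pi_{\Y}(d\theta)\propto e^{L(\theta)}\pi(\theta)\,d\theta$.

A \emph{code} is a list $Q_1,\dots,Q_N$ of probability measures, chosen before the data are seen. Its \emph{length} is $\log_2N$ and its \emph{error} is
\[
\err(\Y)=\min_{t\le N}\TV(\Pi_{\Y},Q_t),
\]
where $\TV\in[0,1]$ is the total variation distance. Any procedure that stores $b$ bits and then produces a distribution is a code of length $b$. This covers variational families, mixtures and coresets whose parameters are kept to finite precision.

Section~\ref{Smain} gives the conditions and the results, followed by examples and a comparison with earlier work. Section~\ref{Sproofs} contains the proofs. Three general tools are proved in the Appendix.

\section{Main results}\label{Smain}

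For a tensor $A$ of order $j$, let $\|A\|$ be the supremum of $|A[\gamma_1,\dots,\gamma_j]|$ over unit vectors and $\|A\|_F$ the Frobenius norm. Fixing all indices but one shows that
\begin{equation}\label{frob}
\|A\|_F\le p^{(j-1)/2}\|A\| .
\end{equation}
The space $\Sym_j$ of symmetric tensors has dimension $D_j=\binom{p+j-1}{j}$. It satisfies $D_j\ge p^j/j!$ and $D_j\sim p^j/j!$ as $p\to\infty$. We write $A[v^j]$ for $A[v,\dots,v]$ and $B(a,r)$ for a closed ball.

\subsection{Conditions}\label{Scond}

Fix an integer $K\ge1$ and a constant $\nu\ge4$. Constants $C,c$ depend on $K$ and $\nu$ only, and $C_\delta$ may also depend on $\delta$. Throughout, $K\log n\le p\le c_0n$ for a small enough $c_0=c_0(K,\nu)$, and $\ell(y,\cdot)$ is $K+2$ times continuously differentiable. The first three conditions concern a law $P$.

\begin{description}
\item[$(ED)$] \emph{For $1\le j\le K+2$, $\theta\in\Theta$ and unit vectors $\gamma_1,\dots,\gamma_j$,}
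\[
\E_P\exp\bigl\{|\nabla^j\ell(Y_1,\theta)[\gamma_1,\dots,\gamma_j]|/\nu\bigr\}\le2 .
\]
\item[$(L)$] \emph{There is $\ts$ with $|\ts|\le1$ such that $F_P(\ts)-F_P(\theta)\ge|\theta-\ts|^2/\nu$ on $\Theta$.}
\item[$(B_\beta)$] \emph{For $1\le j\le K+1$ and $\theta\in\Theta$, $\ \|\nabla^jF_P(\theta)-\nabla^jF_{\ts}(\theta)\|\le2\nu\beta$.}
\item[$(\Pi)$] \emph{$\log\pi\in C^2(\Theta)$, with $|\nabla\log\pi|\le\nu p$ and $\|\nabla^2\log\pi\|\le\nu p$.}
\end{description}

A family is called \emph{smooth} if every $P_a$, $a\in\Theta$, satisfies $(ED)$. All families below are smooth and all priors satisfy $(\Pi)$. For $\beta\in[0,1]$, let $\cP(\beta)$ be the class of laws satisfying $(ED)$, $(L)$ and $(B_\beta)$.

\begin{remark}
The number $\beta$ measures the modeling bias, in the spirit of \cite{SZ2015}. A correct model has $\beta=0$. For $\beta=1$, condition $(B_\beta)$ follows from $(ED)$ and imposes nothing. Condition $(\Pi)$ allows the flat prior, and also $\mathcal N(0,I/(2p))$ restricted to $\Theta$.
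\end{remark}

\begin{remark}
Condition $(ED)$ extends the exponential moment conditions of \cite{Sp2013} to higher derivatives, and this is a real restriction. For instance, it excludes logistic regression with Gaussian design. Section~\ref{Sex} lists models in which it holds.
\end{remark}

We call a sample \emph{regular for $P$} if
\begin{equation}\label{reg}
\sup_{\theta\in\Theta}\|\nabla^j\zeta(\theta)\|\le C_1\sqrt{np},\qquad 1\le j\le K+1 .
\end{equation}
By Lemma~\ref{Lchain}, for a suitable $C_1$ this has $P$-probability at least $1-e^{-p}$. The local radius is $r_0=C_0\sqrt{p/n}$, with $C_0$ fixed in Lemma~\ref{Lloc}, and $\cB_a=B(a,3r_0)$. All results are expressed through
\[
\omega^2=\beta^2+\frac pn,\qquad M_j=n\omega^2\Bigl(\frac pn\Bigr)^{j-1},\qquad \Delta_k=\sqrt{M_{k+1}} .
\]
Thus $M_j=p^j/n^{j-1}$ for $\beta=0$, and $M_j\asymp p^{j-1}/n^{j-2}$ for $\beta=1$.

\subsection{A Bernstein--von Mises theorem of order $k$}

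For a point $a$, let $A_j=\nabla^jL(a)-n\nabla^jF_a(a)$ be the observed minus the expected $j$th derivative. Define a probability measure on $\cB_a$ by
\[
\Pi^{(k)}_a(d\theta)\propto\exp\Bigl\{-n\KL(P_a,P_\theta)+\sum_{j=1}^k\frac1{j!}A_j[(\theta-a)^j]\Bigr\}\pi(\theta)\,d\theta .
\]

\begin{theorem}\label{Tbvm}
Let $P\in\cP(\beta)$, $1\le k\le K$, and let the sample be regular for $P$. Then $|\mle-\ts|\le r_0$, and for every $a\in B(\ts,2r_0)$
\[
\TV\bigl(\Pi_{\Y},\Pi^{(k)}_a\bigr)\le C\Delta_k .
\]
\end{theorem}

For $a=\mle$ we have $A_1=0$. So $\Pi^{(1)}_{\mle}$ depends on the data through the MLE alone, and its error is $O(p/\sqrt n)$ in a correct model. The tensor $A_2$ is the difference between expected and observed information, familiar from \cite{EH1978}.

\subsection{The posterior and the $k$th derivative of the log-likelihood}

Theorem~\ref{Tbvm} leaves open whether its $p^k/k!$ coefficients are needed. The next result settles this for each individual family.

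\begin{theorem}\label{Tent}
Fix $a$ and $1\le k\le K$. Let $\cY$ be any set of samples, each regular for some $P\in\cP(\beta)$ whose target lies in $B(a,2r_0)$. Put
\[
S(\Y)=n^{-k/2}\nabla^kL(a)\in\Sym_k .
\]
\begin{enumerate}
\item[(i)] Suppose that $S(\cY)$ is covered by $N$ Frobenius balls of radius $\varepsilon$. Then there is a code of length at most $\log_2N+Cp^{k-1}\log n$ with error at most $C(\varepsilon+\Delta_k)$ on $\cY$. For $k=1$ the length is at most $\log_2N$.
\item[(ii)] Let $0<\delta\le1/2$ and $p\ge C_\delta$. Suppose that a code with $N$ elements has error at most $d\le1-\delta$ on $\cY$. Then $S(\cY)$ is covered by at most $2N/\delta$ Frobenius balls of radius $C_\delta(d+\Delta_k)$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the measures $Q_t$ in (ii), and $d$ may be close to one. So any approximation with a nontrivial overlap with the posterior identifies the whole tensor $S(\Y)$, up to a bounded list of candidates and a Frobenius error of order $1+\Delta_k$.

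\subsection{The description length of the posterior}

Now let $n\to\infty$, with $p$, $\beta$, the family and the prior depending on $n$, while $K$ and $\nu$ stay fixed.

\begin{theorem}\label{Tlen}
Let $p/\log n\to\infty$, and let $k\le K$ be such that $M_k\to\infty$ and $M_{k+1}\to0$. Define
\[
b^*=\frac p2\log_2n\quad\text{if }k=1,\qquad\qquad b^*=\frac{p^k}{2\,k!}\log_2M_k\quad\text{if }k\ge2 .
\]
\begin{enumerate}
\item[(i)] For every smooth family and every prior satisfying $(\Pi)$, there are codes of length $(1+o(1))b^*$ with
$\sup_{P\in\cP(\beta)}\E_P\err(\Y)\to0$.
\item[(ii)] If $\nu\ge\nu_0(K)$, there is a smooth family with the following property. For every prior satisfying $(\Pi)$, every $\epsilon>0$ and all codes of length at most $(1-\epsilon)b^*$,
$\ \sup_{P\in\cP(\beta)}\E_P\err(\Y)\to1$.
\end{enumerate}
\end{theorem}

The family in (ii) is the Gaussian location model for $k=1$. For $k\ge2$ it is the spiked tensor model $\mathcal N\bigl((\theta,\theta^{\otimes k}),I\bigr)$ on $\R^p\times\Sym_k$.

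\subsection{Sufficiency of the MLE and approximate factorization}

Our next result says for which families the MLE retains the posterior. Let $P=P_{\ts}$ and define the \emph{total curvature}
\[
\kappa=\E_P\bigl\|\nabla^2\ell(Y_1,\ts)-\nabla^2F_{\ts}(\ts)\bigr\|_F^2 .
\]
We need the moment condition for all matrix directions, and not only those of rank one.
\begin{description}
\item[$(ED^*)$] \emph{For $a\in\Theta$ and $\|B\|_F=1$, $\ \E_{P_a}\exp\{|\langle B,\nabla^2\ell(Y_1,\ts)-\nabla^2F_a(\ts)\rangle|/\nu\}\le2$.}
\end{description}

\begin{theorem}\label{Tcurv}
Let $K\ge2$ and $p^3/n^2\to0$. Suppose that $P=P_{\ts}$ satisfies $(L)$ and that $(ED^*)$ holds. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa/n\to0$;
\item[(b)] $\TV(\Pi_{\Y},\Pi^{(1)}_{\mle})\to0$ in probability;
\item[(c)] there are codes of length $o(n)$ with $\err(\Y)\to0$ in probability.
\end{enumerate}
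In this case the MLE rounded to $O(p\log n)$ bits provides such a code.
\end{theorem}

\begin{remark}
Under $(ED^*)$, regressing the Hessian on the $p$ components of the score removes at most $Cp$ from $\kappa$. So (a) says that the multiparameter version of Efron's squared curvature \cite{Ef1975} is $o(n)$. The theorem also shows a gap: either $O(p\log n)$ bits suffice, or $o(n)$ bits do not.
\end{remark}

In a correct model, a single statistic can serve for all priors.

\begin{theorem}\label{Tfact}
Let $\beta=0$ and $k\le K$, and let $P_\theta$ satisfy $(L)$ whenever $|\theta|\le1$. There are a statistic $T$ of at most $Cp^k\log n$ bits and measurable functions $g,h\ge0$ such that
\begin{equation}\label{fact}
\sup_{|\theta|\le1}\int\Bigl|\prod_{i=1}^ne^{\ell(y_i,\theta)}-g\bigl(\theta,T(\boldsymbol y)\bigr)h(\boldsymbol y)\Bigr|\,d\boldsymbol y\le C\sqrt{p^{k+1}/n^k}\,,
\end{equation}
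where $d\boldsymbol y$ is the dominating measure. In the setting of Theorem~\ref{Tlen}(ii) with $\beta=0$, the left side cannot tend to zero for statistics of at most $(1-\epsilon)b^*$ bits.
\end{theorem}

\subsection{Critical dimensions and examples}\label{Sex}

Let $p=n^\alpha$, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer, and let $K$ be large enough. The order $k$ in Theorem~\ref{Tlen} is $\lfloor1/(1-\alpha)\rfloor$ for $\beta=0$, and one more for $\beta=1$. The first values of $b^*$ are as follows.
\[
\begin{array}{c|c|c}
\text{dimension}&\text{correct model}&\text{misspecified model}\\ \hline
p\ll n^{1/2}&\frac12\,p\log_2n&\frac14\,p^2\log_2p\\[2pt]
n^{1/2}\ll p\ll n^{2/3}&\frac14\,p^2\log_2(p^2/n)&\frac1{12}\,p^3\log_2(p^2/n)\\[2pt]
n^{2/3}\ll p\ll n^{3/4}&\frac1{12}\,p^3\log_2(p^3/n^2)&\frac1{48}\,p^4\log_2(p^3/n^2)
\end{array}
\]
The first row shows that the two constructions in \cite{Sp2013}, with a plug-in information matrix and with the posterior covariance, each keep the right order of parameters. The other rows show that beyond $\sqrt n$ no summary of those sizes works for all smooth families.

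\subsubsection*{Linear regression with random design}
Let $Y=(x,y)$ with $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(x^\top\theta,1)$. The score is a product of Gaussian variables, the Hessian is $-xx^\top$, and higher derivatives vanish. Hence $(ED)$, $(ED^*)$ and $(L)$ hold for large $\nu$, and $\kappa=p(p+1)$. In the range of Theorem~\ref{Tcurv}, the rounded MLE retains the posterior if and only if $p^2=o(n)$.

\subsubsection*{Nonlinear Gaussian regression}
Let $P_\theta=\mathcal N(f(\theta),I)$ in a Euclidean space of any dimension. Suppose that $|\nabla^jf(\theta)[\gamma_1,\dots,\gamma_j]|\le C$ for unit vectors and $1\le j\le K+2$, and that $|f(\theta)-f(\theta')|\ge c|\theta-\theta'|$. Then $(ED)$ and $(L)$ hold for large $\nu$. At $a=\ts$, the tensor $S(\Y)$ is Gaussian with covariance $n^{1-k}G^*G$, where $G=\nabla^kf(\ts)$ is viewed as a linear map on $\Sym_k$.

Suppose that $G$ has at least $cp^k$ singular values above $c$. Take $\beta=0$ and $p$ as in Theorem~\ref{Tlen}. Theorem~\ref{Tent}(ii) and the small ball bound \eqref{smallball} below show that the error tends to one unless the length is at least of order $p^k\log M_k$. This holds even if $\ts$ is known to the designer of the code. So the lower bound is not special to the spiked tensor model.

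\subsubsection*{Comparison with earlier work}
In fixed dimension it is classical that further derivatives of the log-likelihood recover the information lost by the MLE \cite{Fi1925,Ef1975,Mi1978,Am1985,BJ1989}. The same idea is used for data compression in \cite{AW2018}, and polynomial summaries of the likelihood are used in \cite{HAB2017}. Hayashi and Tan \cite{HT2018} proved that $\frac p2\log_2n$ bits are asymptotically necessary and sufficient for fixed $p$, with a strong converse. Their criterion is reconstruction of the law of the sample. Theorem~\ref{Tlen} shows that for the posterior this length remains valid for $\log n\ll p\ll\sqrt n$, and it gives the lengths that replace it afterwards.

Theorem~\ref{Tbvm} is the easy direction. Its proof follows the use of log-Sobolev inequalities in \cite{KGB2025,Ka2025}. For $\beta=1$ it is close in spirit to the expansions and polynomial transport approximations of \cite{KK2026}, where the ratios $p^{k+1}/n^k$ also appear. The lower bounds known to us concern prescribed approximations, such as the Laplace approximation \cite{Ka2023} or coresets \cite{Ca2024}. Theorems~\ref{Tent} and~\ref{Tlen} apply to all approximations.

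Our criterion is total variation for the whole parameter vector. We make no claim of optimality for low-dimensional marginals or for Le Cam's deficiency, which are weaker criteria. Nor do we claim that the optimal codes can be computed efficiently.

\section{Auxiliary results and proofs}\label{Sproofs}

We use the following standard facts \cite{BGL2014}. Let $\mu$ have density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\lambda I$. Then $\Var_\mu f\le\lambda^{-1}\E_\mu|\nabla f|^2$, and $\KL(\mu',\mu)\le(2\lambda)^{-1}\E_{\mu'}|\nabla\log(d\mu'/d\mu)|^2$. Also $\E_\mu e^{f-\E_\mu f}\le e^{l^2/(2\lambda)}$ for every $l$-Lipschitz $f$. Our standing assumption gives $e^{-p}\le n^{-k}\le\min(\Delta_k,\Delta_k^2)$.

\subsection{Localization}

By $(ED)$ and Fubini's theorem, $\nabla^jF_P=\E_P\nabla^j\ell$ and $\|\nabla^jF_P\|\le\nu$ for $1\le j\le K+1$, and these derivatives are $\nu$-Lipschitz. Since $a$ maximizes $F_a$, we have $\nabla F_a(a)=0$.

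Differentiating $e^{\ell/2}$ along a segment bounds the Hellinger distance between $P_a$ and $P_b$ by $C|a-b|$. By the Cauchy--Schwarz inequality, every function $\varphi$ then satisfies
\begin{equation}\label{hell}
|\E_{P_a}\varphi-\E_{P_b}\varphi|\le C|a-b|\,\bigl(\E_{P_a}\varphi^2+\E_{P_b}\varphi^2\bigr)^{1/2}.
\end{equation}
In particular, $\|\nabla^j(F_a-F_b)\|\le C|a-b|$ for $1\le j\le K+1$. Put $H=-\nabla^2F_P(\ts)$. By $(L)$ and $(ED)$, $cI\preceq H\preceq CI$.

\begin{lemma}\label{Lloc}
Let $C_0$ be large enough and let the sample be regular for $P\in\cP(\beta)$. Then the MLE exists, it lies in $B(\ts,r_0)$, and $\Pi_{\Y}\{B(\ts,r_0)\}\ge1-e^{-p}$. On $\Theta$,
\begin{equation}\label{hess}
\|\nabla^2(L+\log\pi)(\theta)+nH\|\le C\sqrt{np}+Cn|\theta-\ts| .
\end{equation}
For $a\in B(\ts,2r_0)$ and $1\le j\le K+1$,
\begin{equation}\label{diff}
\sup_\Theta\|\nabla^j(L-nF_a)\|\le Cn\omega .
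\end{equation}
For $k\le K$, the remainder $R$ of the Taylor expansion of order $k$ of $L-nF_a$ at $a$ satisfies
\begin{equation}\label{rem}
\sup_{\cB_a}|\nabla R|\le C\sqrt n\,\Delta_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\theta-\ts$. By \eqref{reg}, $(L)$ and $(\Pi)$, the increments of both $L$ and $L+\log\pi$ from $\ts$ to $\theta$ lie between
\[
-Cn|v|^2-C\sqrt{np}\,|v|\qquad\text{and}\qquad-n|v|^2/\nu+C\sqrt{np}\,|v| .
\]
For large $C_0$ and $|v|\ge r_0$, the upper bound is at most $-n|v|^2/(2\nu)$. This locates the MLE. It also bounds the integral of the exponentiated increment over $|v|>r_0$ by $e^{-C_0^2p/(4\nu)}(4\pi\nu/n)^{p/2}$. The integral over $|v|\le\sqrt{p/n}$ is at least $e^{-Cp}(4/n)^{p/2}$. The ratio is below $e^{-p}$ for large $C_0$.

The bound \eqref{hess} follows from \eqref{reg}, $(\Pi)$ and the Lipschitz continuity of $\nabla^2F_P$. For \eqref{diff}, write $L-nF_a=\zeta+n(F_P-F_{\ts})+n(F_{\ts}-F_a)$. Finally, \eqref{diff} with $j=k+1$ gives $|\nabla R|\le Cn\omega r_0^k\le C\sqrt n\,\Delta_k$ on $\cB_a$.
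\end{proof}

For $a\in B(\ts,2r_0)$, let $\mu_{\Y}$ be the posterior conditioned on $\cB_a$. This ball contains $B(\ts,r_0)$, so $\TV(\Pi_{\Y},\mu_{\Y})\le e^{-p}$. By \eqref{hess}, $\mu_{\Y}$ is strongly log-concave with $\lambda=cn$. We also need a version of the posterior without a boundary.

\begin{lemma}\label{Lext}
Let the sample be regular for $P\in\cP(\beta)$. There is a probability measure $\bar\mu$ on $\R^p$, proportional to $\Pi_{\Y}$ on $B(\ts,5r_0)$, with $\TV(\Pi_{\Y},\bar\mu)\le2e^{-p}$ and the following property. In the variable $z=(nH)^{1/2}(\theta-\ts)$, it has a density $e^{-\bar V}$ with $\|\nabla^2\bar V-I\|\le C\sqrt{p/n}$ everywhere. Its mean $\bar\theta$ satisfies $|\bar\theta-\mle|\le Cp/n$.
\end{lemma}

\begin{proof}
Let $V(z)$ be the negative log-posterior, so that $|\nabla V(0)|\le C\sqrt p$. Put $V_0(z)=V(0)+\nabla V(0)^\top z+|z|^2/2$ and $\rho=C_2\sqrt p$. Take a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set, up to a constant,
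\[
\bar V=V_0+\chi(|z|/\rho)\,(V-V_0).
\]
On $|z|\le2\rho$, \eqref{hess} gives $\|\nabla^2(V-V_0)\|\le\eta$ with $\eta=C\sqrt{p/n}$. Hence $|\nabla(V-V_0)|\le\eta|z|$ and $|V-V_0|\le\eta|z|^2$ there, and $\|\nabla^2\bar V-I\|\le C\eta\le1/2$ everywhere.

The minimizer of $\bar V$ has norm at most $2|\nabla V(0)|$. By concentration, $\bar\mu(|z|>\rho)\le e^{-p}$ for large $C_2$. We also take $C_2$ so large that $\{|z|\le\rho\}$ contains $B(\ts,5r_0)$. The two measures have the same conditional law on $\{|z|\le\rho\}$, which gives the total variation bound.

Let $\tilde z$ and $\bar z$ correspond to $\mle$ and $\bar\theta$. Since $\E_{\bar\mu}\nabla\bar V=0$,
\[
|\bar z-\tilde z|\le|\nabla\bar V(\tilde z)|+C\eta\,\E_{\bar\mu}|z-\tilde z|\le Cp/\sqrt n .
\]
Here we used that only the prior contributes to $\nabla\bar V(\tilde z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Tbvm}}

We may assume $\Delta_k\le1$. Let $\mu=\mu_{\Y}$ and $\Lambda=\exp(\E_\mu R-R)$, with $R$ from \eqref{rem}. Since $\KL(P_a,P_\theta)=F_a(a)-F_a(\theta)$, we have $d\Pi^{(k)}_a/d\mu=\Lambda/\E_\mu\Lambda$. Jensen's inequality gives $\E_\mu\Lambda\ge1$, and \eqref{rem} gives $\E_\mu\Lambda^2\le e^{C\Delta_k^2}$. Hence $\TV(\mu,\Pi^{(k)}_a)^2\le e^{C\Delta_k^2}-1\le C\Delta_k^2$. \qed

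\subsection{Comparison of two posteriors}

Let $\Y,\Y'$ be regular for two laws in $\cP(\beta)$ with targets in $B(a,2r_0)$. Use the variable $u=\sqrt n(\theta-a)$, so that $|u|\le\sqrt n$ on $\cB_a$. Write
\[
g=L-L'=q+\varrho ,
\]
where $q$ is the Taylor polynomial of order $k$ at $u=0$. Then $\nabla^kq=S(\Y)-S(\Y')$. By \eqref{diff} and \eqref{rem},
\begin{equation}\label{qbounds}
\|\nabla^jq(0)\|\le C\sqrt n\quad(1\le j\le k),\qquad\qquad|\nabla_u\varrho|\le C\Delta_k\ \text{ on }\cB_a .
\end{equation}

\begin{proposition}\label{Plower}
If $d=\TV(\Pi_{\Y},\Pi_{\Y'})\le1-\delta$ and $p\ge C_\delta$, then
\[
\|S(\Y)-S(\Y')\|_F\le C_\delta(d+\Delta_k).
\]
\end{proposition}

\begin{proof}
Let $\psi=d\Pi_{\Y'}/d\Pi_{\Y}$, so that $g+\log\psi$ is constant. We first show that
\begin{equation}\label{level}
\Pi_{\Y}\bigl(|\log\psi|\le C_\delta d\bigr)\ge\delta/2 .
\end{equation}
If $d\le1/16$, Markov's inequality gives $|\psi-1|\le8d$ with probability at least $3/4$, and \eqref{level} follows. Otherwise use $\int\min(1,\psi)\,d\Pi_{\Y}\ge\delta$. Each of the sets $\{\psi<\delta/4\}$ and $\{\psi>4/\delta\}$ contributes at most $\delta/4$ to this integral. So $|\log\psi|\le\log(4/\delta)\le C_\delta d$ with probability at least $\delta/2$.

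By \eqref{qbounds} and the Poincar\'e inequality, the variance of $\varrho$ under $\mu_{\Y}$ is at most $C\Delta_k^2$. Combine Chebyshev's inequality with \eqref{level}, and pass to the measure $\bar\mu$ of Lemma~\ref{Lext}. For some constant $x_0$ we get
\[
\bar\mu\bigl(|q-x_0|\le C_\delta(d+\Delta_k)\bigr)\ge\delta/4 .
\]
The Carbery--Wright inequality \cite[Theorem~8]{CW2001} states that
\[
\mu(|f|\le t)\le Ck\,\bigl(t/\|f\|_{L^2(\mu)}\bigr)^{1/k}
\]
for every log-concave probability measure $\mu$ and every nonzero polynomial $f$ of degree at most $k$. Therefore $\Var_{\bar\mu}q\le C_\delta(d+\Delta_k)^2$. On the other hand, Lemma~\ref{Lpoly} in the variable $z$, together with $cI\preceq H\preceq CI$, gives $\Var_{\bar\mu}q\ge c\|\nabla_u^kq\|_F^2$.
\end{proof}

The reverse inequality holds once the lower moments are matched. Let $m_j(\Y)=\E_{\mu_{\Y}}u^{\otimes j}$.

\begin{proposition}\label{Pupper}
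If the entries of $m_j(\Y)$ and $m_j(\Y')$ differ by at most $n^{-3k}$ for $1\le j<k$, then
\[
\TV(\Pi_{\Y},\Pi_{\Y'})\le C\bigl(\|S(\Y)-S(\Y')\|_F+\Delta_k\bigr).
\]
\end{proposition}

\begin{proof}
Let $\mu_t\propto e^{tg}\mu_{\Y'}$ for $0\le t\le1$, so that $\mu_0=\mu_{\Y'}$ and $\mu_1=\mu_{\Y}$. In the variable $u$, every $\mu_t$ is strongly log-concave with $\lambda=c$. Since $\frac d{dt}\E_tf=\Cov_t(f,g)$, the symmetrized Kullback--Leibler divergence is
\[
J=\E_1g-\E_0g=\int_0^1\Var_t(g)\,dt .
\]
The same formula and the Poincar\'e inequality give $|\E_1\varrho-\E_0\varrho|\le C\Delta_k\sqrt J$.

To treat $q$, let $\varkappa_t$ be the $k$th cumulant tensor of $\mu_t$. For $B\in\Sym_j$ define the Appell polynomial
\[
\Phi_B(u)=\Bigl\langle B,\nabla_\xi^j\,\frac{e^{\xi^\top u}}{\E_te^{\xi^\top u}}\Big|_{\xi=0}\Bigr\rangle .
\]
For $j\ge1$ it has mean zero under $\mu_t$. Moreover, $\partial_i\Phi_B=j\Phi_{B_i}$, where $B_i$ is $B$ with one index set to $i$. Applying the Poincar\'e inequality $j$ times gives $\E_t\Phi_B^2\le C\|B\|_F^2$.

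Now differentiate $\log\E_te^{\xi^\top u}$ once in $t$ and $k$ times in $\xi$. For $B\in\Sym_k$ this gives $\frac d{dt}\langle B,\varkappa_t\rangle=\Cov_t(g,\Phi_B)$. Hence
\[
\|\varkappa_1-\varkappa_0\|_F\le C\sqrt J .
\]
Each entry of $m_k-\varkappa$ is a fixed polynomial in the lower moments, of total weight $k$. As $|u|\le\sqrt n$, it changes by at most $Cn^{k/2}n^{-3k}$ between $\mu_0$ and $\mu_1$. With \eqref{qbounds} we obtain
\[
\E_1q-\E_0q=\frac1{k!}\langle S(\Y)-S(\Y'),\varkappa_1-\varkappa_0\rangle+O\bigl(p^k\sqrt n\,n^{k/2}n^{-3k}\bigr).
\]
The last term is $O(n^{-k})$, hence $O(\Delta_k^2)$. Altogether,
\[
J\le C\bigl(\|S(\Y)-S(\Y')\|_F+\Delta_k\bigr)\sqrt J+C\Delta_k^2 .
\]
Solve for $\sqrt J$ and apply Pinsker's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{Tent}}

(i) The tensors $m_1,\dots,m_{k-1}$ have at most $kp^{k-1}$ entries in total, each bounded by $n^{k/2}$. Divide their range into cubes of side $n^{-3k}$. There are at most $n^{Cp^{k-1}}$ cubes, and just one if $k=1$. Classify the samples in $\cY$ by this cube and by a ball containing $S(\Y)$. From each nonempty class put one posterior into the code, and apply Proposition~\ref{Pupper}.

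(ii) Fix $t$ and consider the samples in $\cY$ with $\TV(\Pi_{\Y},Q_t)\le d$. If $d\le1/4$, their posteriors lie within $2d\le1/2$ of each other, so Proposition~\ref{Plower} places their tensors in one ball. If $d>1/4$, Lemma~\ref{Lover} selects at most $2/\delta$ of these samples such that each of the posteriors is within $1-\delta^2/5$ of a selected one. Proposition~\ref{Plower} then gives at most $2/\delta$ balls of radius $C_\delta(1+\Delta_k)\le4C_\delta(d+\Delta_k)$. \qed

\subsection{Proof of Theorem~\ref{Tlen}}

\emph{Upper bound.} Take an $r_0$-net of the unit ball with at most $(C\sqrt{n/p})^p$ points. For each $a$ in the net, let $\cY_a$ consist of all samples that are regular for some $P\in\cP(\beta)$ with target in $B(a,2r_0)$. By \eqref{frob} and \eqref{diff}, on $\cY_a$
\[
\|S(\Y)-n^{1-k/2}\nabla^kF_a(a)\|_F\le C\sqrt{M_k}\,.
\]
For $k=1$ we have the better bound $|S(\Y)|\le C\sqrt p$, because $|\nabla F_P(a)|\le Cr_0$.

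A ball of radius $r\ge\varepsilon$ in $\Sym_k$ is covered by $(3r/\varepsilon)^{D_k}$ balls of radius $\varepsilon$. Apply Theorem~\ref{Tent}(i) for each $a$ and merge the codes. The expected error is at most $C(\varepsilon+\Delta_k)$, uniformly over $\cP(\beta)$. The length is at most
\begin{align*}
&\tfrac12p\log_2(n/p)+\tfrac12p\log_2p+p\log_2(C/\varepsilon)&&\text{if }k=1,\\
&\tfrac12D_k\log_2M_k+D_k\log_2(C/\varepsilon)+Cp^{k-1}\log n&&\text{if }k\ge2 .
\end{align*}
Choose $\varepsilon=1/\log p$ in the first case and $\varepsilon=1/\log M_k$ in the second. Since $\log n=o(p)$, the length is $(1+o(1))b^*$.

\emph{Lower bound.} Let $f(\theta)=\theta$ if $k=1$, and $f(\theta)=(\theta,\theta^{\otimes k})$ if $k\ge2$. Take $P_\theta=\mathcal N(f(\theta),I)$ and $\ell(y,\theta)=\langle y,f(\theta)\rangle-|f(\theta)|^2/2$. All directional derivatives of $\ell$ are Gaussian with bounded mean and variance, so the family is smooth for $\nu\ge\nu_0(K)$. Also $P_\theta\in\cP(0)$ for $|\theta|\le1$.

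Let $\bar Z\in\Sym_k$ be the sample mean of the last component of the observations; for $k=1$ it is the whole sample mean. For any two samples, at every point of $\Theta$,
\begin{equation}\label{const}
\nabla^k(L-L')=k!\,n(\bar Z-\bar Z').
\end{equation}

We draw the true law at random. For $k=1$, let $P=P_{\ts}$ with $\ts\sim\mathcal N(0,I/(2p))$. Then $|\ts|\le1$ with probability tending to one.

For $k\ge2$, let $P=\mathcal N((0,A),I)$ with $A=c_1\beta p^{-1/2}\Gamma$, where $\Gamma$ is standard normal in $\Sym_k$. A union bound over nets gives $\|\Gamma\|\le C\sqrt p$ with probability tending to one. For small $c_1$ we then have $\|A\|\le2^{-k}\beta$. In this case $(ED)$ holds, and
\[
F_P(\theta)=F_0(\theta)+A[\theta^k]\le-|\theta|^2/4\qquad\text{on }\Theta .
\]
So $(L)$ holds with $\ts=0$, and $(B_\beta)$ holds as well.

In both cases, with probability tending to one, $P\in\cP(\beta)$ and the sample is regular for $P$. Under the mixture, $\bar Z$ is Gaussian with covariance $s^2I$. Here $s^2\ge1/(2p)$ if $k=1$, and $s^2=1/n+c_1^2\beta^2/p\ge c\,\omega^2/p$ if $k\ge2$. For a Gaussian vector $X$ in $\R^D$ with covariance at least $s^2I$, the bound on its density gives
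\begin{equation}\label{smallball}
\sup_x\ \mathbb P\bigl(|X-x|\le r\bigr)\le\bigl(er^2/(s^2D)\bigr)^{D/2}.
\end{equation}

Fix $\delta\in(0,1/2]$ and a code with $N$ elements. Call a sample regular if it is regular for some law in $\cP(\beta)$. By Lemma~\ref{Lover}, there are at most $2N/\delta$ regular samples $\Y'$ such that every regular $\Y$ with $\err(\Y)\le1-\delta$ satisfies $\TV(\Pi_{\Y},\Pi_{\Y'})\le1-\delta^2/5$ for one of them.

For large $p$, Lemma~\ref{Lloc} forces the two targets to lie within $2r_0$ of each other. So Proposition~\ref{Plower} applies with $a$ equal to one of them. Together with \eqref{const} it gives $\|\bar Z-\bar Z'\|_F\le C_\delta n^{k/2-1}$. By \eqref{smallball}, the mixture probability satisfies
\[
\mathbb P\bigl(\err(\Y)\le1-\delta\bigr)\le o(1)+\frac{2N}\delta\Bigl(\frac{C_\delta}M\Bigr)^{D_k/2},
\]
where $M=n$ if $k=1$ and $M=M_k$ if $k\ge2$. Since $M\to\infty$, this tends to zero when $\log_2N\le(1-\epsilon)b^*$. As $\delta$ is arbitrary, the expected error under the mixture tends to one. Hence so does its supremum over $\cP(\beta)$. \qed

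\subsection{Proof of Theorem~\ref{Tcurv}}

Here $\beta=0$ and $\Delta_2^2=p^3/n^2\to0$. We work with regular samples.

\emph{(a) implies (b).} Take $a=\mle$, and put $R=L-nF_{\mle}$ and $G=\nabla^2R(\ts)$. Then $\nabla R(\mle)=0$. By \eqref{diff}, $\|G\|\le C\sqrt{np}$ and
\[
|\nabla R(\theta)-G(\theta-\mle)|\le C\sqrt n\,\Delta_2\qquad\text{on }\cB_a .
\]
By \eqref{hess} and \eqref{diff}, $\Pi^{(1)}_a$ is strongly log-concave with $\lambda=cn$. The measure $\mu_{\Y}$ is $\bar\mu$ conditioned on a set of mass at least $1/2$. So the log-Sobolev inequality and Lemma~\ref{Lext} give
\[
\KL\bigl(\mu_{\Y},\Pi^{(1)}_a\bigr)\le\frac Cn\,\E_{\bar\mu}|G(\theta-\mle)|^2+C\Delta_2^2\le\frac{C\|G\|_F^2}{n^2}+\frac Cn\|G\|^2\,\frac{p^2}{n^2}+C\Delta_2^2 .
\]
The last two terms are $O(p^3/n^2)$. For the first, write $G=\nabla^2\zeta(\ts)+n\nabla^2(F_{\ts}-F_a)(\ts)$. We have $\E\|\nabla^2\zeta(\ts)\|_F^2=n\kappa$.

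For $\|B\|_F=1$, apply \eqref{hell} to $\varphi=\langle B,\nabla^2\ell(\cdot,\ts)-\nabla^2F_{\ts}(\ts)\rangle$. By $(ED^*)$, the number $x=|\E_{P_a}\varphi|$ satisfies $x\le Cr_0(1+x)$, so $x\le Cr_0$. Thus $\|G\|_F/n=O_P(\sqrt{\kappa/n}+r_0)$, which tends to zero.

\emph{(b) implies (c).} Let $a$ range over a $1/n$-net of $B(0,3/2)$, and let $Q_a\propto\pi e^{nF_a}$ on $B(a,5r_0/2)$. This code has length $O(p\log n)=o(n)$. If $|a-\mle|\le1/n$, the support of $Q_a$ lies in $\cB_{\mle}$ and contains $B(\ts,r_0)$. By (b), its $\Pi^{(1)}_{\mle}$-mass tends to one. On this support, $n(F_a-F_{\mle})$ oscillates by at most $Cr_0\to0$. Hence $\TV(Q_a,\Pi_{\Y})\to0$ in probability.

\emph{(c) implies (a).} Suppose that $\kappa\ge\epsilon n$ along a subsequence, and let $W=n^{-1/2}\nabla^2\zeta(\ts)$. Apply Theorem~\ref{Tent}(ii) with $k=2$, $a=\ts$ and $d\to0$ slowly. With probability tending to one, $W$ lies in one of $4N$ fixed balls of radius $o(\sqrt n)=o(\sqrt\kappa)$.

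Write $W=n^{-1/2}\sum_iw_i$, and let $\Sigma$ be the covariance operator of $w_1$. Then $\operatorname{tr}\Sigma=\kappa$, and $\|\Sigma\|\le C$ by $(ED^*)$. Therefore
\[
\Var\|W\|_F^2\le n^{-1}\E\|w_1\|_F^4+2\operatorname{tr}\Sigma^2\le Cp^4/n+C\kappa=o(\kappa^2).
\]
So $\|W\|_F^2\ge\kappa/2$ with probability tending to one. If such a $W$ lies in the ball with center $w$, then $\langle W,w\rangle/\|w\|_F\ge\sqrt\kappa/2$. By Bernstein's inequality, this event has probability at most $\exp\{-c\min(\kappa,\sqrt{n\kappa})\}$. Hence $\log(8N)\ge c\min(\epsilon,\sqrt\epsilon)\,n$ for large $n$ in the subsequence, which contradicts (c). \qed

\subsection{Proof of Theorem~\ref{Tfact}}

If $\Delta_k>1$, take $g=0$. Otherwise we split the sample, a device familiar from asymptotic equivalence theory \cite{Nu1996}. Divide the indices into two sets $I_1,I_2$ of size at least $n/3$. Let $a_1$ be the MLE from $I_2$, rounded to a fixed $r_0$-net of $\Theta$, and define $a_2$ from $I_1$ in the same way. If an MLE does not exist, use a fixed point of the net. With $P_\theta$-probability at least $1-2e^{-p}$, both parts are regular, and then both events $E_s=\{|a_s-\theta|\le3r_0\}$ occur.

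Let $r(y;\theta,a)$ be the remainder of the Taylor expansion of order $k$ of $\ell(y,\theta)$ at $a$, and let $\bar r(\theta,a)$ be its mean under $P_\theta$. Let $\cT$ be the sum over $s=1,2$ of the Taylor polynomials at $a_s$ of the log-likelihood of $I_s$. Put
\[
\Lambda_s=\exp\Bigl\{-\sum_{i\in I_s}\bigl[r(Y_i;\theta,a_s)-\bar r(\theta,a_s)\bigr]\Bigr\}.
\]
Then
\begin{equation}\label{prod}
e^{L(\theta)}\Lambda_1\Lambda_2=\exp\Bigl\{\cT(\theta)+\sum_s|I_s|\,\bar r(\theta,a_s)\Bigr\}.
\end{equation}

By $(ED)$ and the integral form of the remainder, $r(Y_i;\theta,a)$ has sub-exponential norm at most $C|\theta-a|^{k+1}$. The point $a_s$ is independent of the observations in $I_s$. So on $E_s$ we have $\E(\Lambda_s\mid a_s)\ge1$ and $\E(\Lambda_s^2\mid a_s)\le\exp(Cnr_0^{2k+2})\le e^{C\Delta_k^2}$. The two factors $\Lambda_s$ are dependent, but the Cauchy--Schwarz inequality gives
\[
\E\,|\Lambda_1\Lambda_2-1|\mathbf 1_{E_1\cap E_2}\le\|(\Lambda_1-1)\mathbf 1_{E_1}\|_2\|\Lambda_2\mathbf 1_{E_2}\|_2+\|(\Lambda_2-1)\mathbf 1_{E_2}\|_2\le C\Delta_k .
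\]

Let $T$ record $a_1$, $a_2$ and the nonconstant coefficients of $\cT$, rounded to multiples of $n^{-2k}$. These coefficients are at most $Cn$ when both parts are regular. If one of them is larger, let $T$ take a special value, at which $g=0$. This uses $O(p^k\log n)$ bits. Put $h=e^{\cT(0)}$. Let $g$ be $\mathbf 1_{E_1\cap E_2}$ times the remaining factor on the right of \eqref{prod}, computed with the rounded coefficients. Rounding changes the exponent by $O(n^{-k})$, and \eqref{fact} follows.

For the converse, suppose that the left side of \eqref{fact} tends to zero. Let $\pi$ be $\mathcal N(0,I/(2p))$ restricted to $\Theta$, and let $Q_t\propto g(\theta,t)\mathbf 1\{|\theta|\le1\}\pi(\theta)\,d\theta$. For nonnegative functions $f_1,f_2$, the total variation distance between their normalizations is at most $\|f_1-f_2\|_1/\|f_1\|_1$. Hence $\E\TV(\Pi_{\Y},Q_{T(\Y)})\to0$ when $\ts\sim\pi$ and $P=P_{\ts}$.

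The lower bound in the proof of Theorem~\ref{Tlen} applies to this mixture too. For $k=1$ it is the mixture used there, up to a set of vanishing probability. For $k\ge2$, given $\ts$, the vector $\bar Z$ is Gaussian with $s^2=1/n=\omega^2/p$. So $T$ needs more than $(1-\epsilon)b^*$ bits. \qed

\appendix

\section{A uniform bound for the derivatives}

The following is a version for higher derivatives of the bound on a vector process in \cite{Sp2013}.

\begin{lemma}\label{Lchain}
Under $(ED)$, the bound \eqref{reg} holds with probability at least $1-e^{-p}$.
\end{lemma}

\begin{proof}
Fix $j\le K+1$ and unit vectors $\gamma_1,\dots,\gamma_j$. Let $U(\theta)=\nabla^j\zeta(\theta)[\gamma_1,\dots,\gamma_j]$. By $(ED)$ for the orders $j$ and $j+1$, both $U(\theta)$ and $\{U(\theta)-U(\theta')\}/|\theta-\theta'|$ are sums of $n$ independent centered variables with sub-exponential norm at most $C$. By Bernstein's inequality, each exceeds $C(\sqrt{nx}+x)$ in absolute value with probability at most $2e^{-x}$.

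For $l\ge0$, take a $2^{-l}$-net of $\Theta$ with at most $e^{Cp(l+1)}$ points. Link each point to a nearest point of the previous net, and use $x=C'p(l+1)$ at level $l$. Summing over the levels gives
\[
\sup_\Theta|U|\le C\sum_{l\ge0}2^{-l}\bigl\{\sqrt{C'np(l+1)}+C'p(l+1)\bigr\}\le CC'\sqrt{np}\,,
\]
outside an event of probability $e^{-C'p/2}$, provided $C'$ is large. Finally, let each $\gamma_i$ range over a $1/(2j)$-net of the sphere. This costs a factor $2$ in the bound and a factor $e^{Cp}$ in the probability.
\end{proof}

\section{Polynomials under a nearly Gaussian law}

A small Hessian perturbation can make a law almost singular to every Gaussian in high dimension. Nevertheless, the variances of polynomials keep their Gaussian form.

\begin{lemma}\label{Lpoly}
Let $\mu$ have density $e^{-V}$ on $\R^p$, with $\|\nabla^2V-I\|\le\eta\le1/2$. For every polynomial $q$ of degree at most $k$,
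\[
\bigl|\sqrt{\Var_\mu q}-\sigma(q)\bigr|\le C_k\,\eta\,\sigma(q),\qquad\text{where }\ \sigma^2(q)=\sum_{j=1}^k\frac1{j!}\|\E_\mu\nabla^jq\|_F^2 ,
\]
and $C_k$ depends on $k$ only. In particular, $\Var_\mu q\ge\|\nabla^kq\|_F^2/(4\,k!)$ if $C_k\eta\le1/2$.
\end{lemma}

\begin{proof}
We use Caffarelli's contraction theorem \cite{Caf2000} in the form given in \cite{CP2023}: the Brenier map from $e^{-U}$ to $e^{-U'}$ is $\sqrt{\Lambda/\lambda}$-Lipschitz if $\nabla^2U\preceq\Lambda I$ and $\nabla^2U'\succeq\lambda I$. Let $\Psi$ be the Brenier map from the standard normal law $\gamma$ to $\mu$. Applying the theorem to $\Psi$ and to its inverse gives $\|\nabla\Psi-I\|\le\eta$ almost everywhere.

Let $q^\circ$ be the polynomial with $\E_\gamma\nabla^jq^\circ=\E_\mu\nabla^jq$ for all $j\ge0$. Then $(\partial_iq)^\circ=\partial_i(q^\circ)$. The Hermite expansion gives $\Var_\gamma q^\circ=\sigma^2(q)$ and $\E_\gamma|\nabla q^\circ|^2\le k\sigma^2(q)$. It suffices to prove that
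\[
\|q\circ\Psi-q^\circ\|_{L^2(\gamma)}\le C_k\,\eta\,\sigma(q).
\]
We use induction on $k$; for $k=0$ the left side vanishes. The function $q\circ\Psi-q^\circ$ has mean zero, and its gradient is
\[
\nabla\Psi\,\bigl\{(\nabla q)\circ\Psi-\nabla q^\circ\bigr\}+(\nabla\Psi-I)\nabla q^\circ .
\]
The induction hypothesis, applied to each $\partial_iq$, bounds the $L^2$ norm of the expression in braces by $C_{k-1}\eta\|\nabla q^\circ\|_{L^2(\gamma)}$. The Gaussian Poincar\'e inequality now gives the claim with $C_k=\sqrt k\,(2C_{k-1}+1)$.
\end{proof}

\section{Measures that overlap a given measure}

\begin{lemma}\label{Lover}
Let $0<\delta\le1$. Let $\mathcal M$ be a set of probability measures, each within total variation distance $1-\delta$ of a probability measure $Q$. Then $\mathcal M$ has a subset of at most $2/\delta$ elements such that every element of $\mathcal M$ is within distance $1-\delta^2/5$ of one of them.
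\end{lemma}

\begin{proof}
Recall that $1-\TV(\mu,\mu')$ is the mass of $\mu\wedge\mu'$. Suppose that $J=\lceil2/\delta\rceil\le3/\delta$ elements $\mu_1,\dots,\mu_J$ of $\mathcal M$ have pairwise distances above $1-\delta^2/5$. Let $f_i\le1$ be the density of $\mu_i\wedge Q$ with respect to $Q$. Integrating the inequality $\max_if_i\ge\sum_if_i-\sum_{i<j}\min(f_i,f_j)$ gives
\[
1\ge J\delta-J^2\delta^2/10\ge2-9/10 ,
\]
which is false. So a maximal subset with such pairwise distances has fewer than $2/\delta$ elements, and it has the required property.
\end{proof}

\end{document}
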